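# Expected Last-Iterate Convergence in Imperfect Information Extensive-Form Games with Almost Optimal Dependence on Infosets and Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Two uncoupled players learn a zero-sum imperfect information extensive-form game (IIEFG) with perfect recall from bandit feedback. Each knows her own tree and the size parameters of the game, and observes only her own infosets, actions and rewards. We give an algorithm whose policies in episode $k$ have expected Nash equilibrium (NE) gap at most

$$k^{o(1)}\sqrt{W(XA+YB)/k}.$$

Here $X,Y$ count infosets, $A,B$ count actions, and $H$ is the horizon. The number $W\le\max\{A,B\}^{H-1}$ is a known bound on how much the opponent can increase the probability of an infoset over uniform play.

Up to the factor $k^{o(1)}$, this matches the statistical lower bound when $A,B,H$ are fixed. It also matches it for all action counts in one-step games, including matrix and Bayesian games. The best earlier uncoupled rates were $k^{-1/4}$ and, for matrix games with a shared seed, $k^{-1/3}$ in expectation. Our guarantee holds in expectation at every episode. We do not claim it with high probability uniformly over episodes.

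## 1 Introduction

IIEFGs (Kuhn, 1953) model sequential competition between players with private information. When transitions and rewards are unknown, an equilibrium has to be learned from played episodes. Regret minimizers do this at the optimal rate $\sqrt{(XA+YB)/k}$, up to horizon and logarithmic factors (Bai et al., 2022; Fiegel et al., 2023). Their guarantee concerns an average policy, and the policies actually played may stay far from equilibrium.

Anonymous (n.d.) obtained a finite-time guarantee for the played policies by weighting a regularizer with a *virtual transition*. Their rate is $k^{-1/8}$ with high probability, and

$$\widetilde{\mathcal O}\Big((X+Y)\big[(X^2A+Y^2B)^{1/2}+(X+Y)^{1/4}H\big]k^{-1/6}\Big)$$

in expectation. They state a lower bound of $\Omega(\sqrt{(XA+YB)/k})$ and leave the gap open. The gap concerns both the exponent of $k$ and the number of infosets, which is usually the largest parameter of the game. We therefore ask:

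*Can uncoupled players make the policies they play as accurate as an optimally averaged policy?*

In expectation, and up to a factor $k^{o(1)}\sqrt W$, they can. Our contributions are as follows.

- We prove an expected last-iterate rate of $k^{o(1)}\sqrt{W(XA+YB)/k}$ when both players run our algorithm and know the size parameters and $W$ (Theorem 5.1). The players do not observe each other's actions, exchange messages, or receive a shared seed.
- We give a direct proof of the $\Omega(\sqrt{(XA+YB)/k})$ lower bound (Theorem 5.3). The expected-rate gap is thus closed up to $k^{o(1)}$ for fixed $A,B,H$, and for all $X,Y,A,B$ when $W=1$.
- We introduce a recursive barrier solver that takes few samples at inaccurate policies and many at accurate ones. Its error is small against every test vector chosen in advance. We show that the recursion preserves this property, so sampling noise does not accumulate across scales.

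## 2 Related Works

### 2.1 Partially Observable Markov Games (POMGs)

We use the POMG formulation of Kozuno et al. (2021). Bai et al. (2022) reached sample complexity linear in $XA+YB$ through balanced exploration, and Fiegel et al. (2023) sharpened the horizon dependence through balanced transitions. These results concern averaged policies.

### 2.2 Last-iterate Convergence Learning in Games

Lee et al. (2021) and Liu et al. (2023) treat IIEFGs with full-information feedback. For matrix games with bandit feedback, Cai et al. (2023; 2025) prove high-probability rates $k^{-1/8}$ and $k^{-1/5}$. Fiegel et al. (2025) obtain $k^{-1/3}$ in expectation by scheduling exploration with a shared seed. Fiegel et al. (2026) use a log-barrier to obtain $k^{-1/4}$ with high probability, also in IIEFGs.

If opponent actions are observed, Hait et al. (2026) obtain $k^{-1/2}$ in matrix games, and Zhang (2026) makes the dimension dependence optimal. Those two guarantees hold with high probability at all rounds, a stronger criterion than ours.

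Fiegel et al. (2025) also give an $\Omega(k^{-1/3})$ lower bound in expectation, under the hypothesis that one player's sampled actions are never observed. In our model each player uses her own actions, as in Cai et al. (2023). Theorem 5.1 shows that their bound does not extend to this model.

Several of our tools are classical: shifted barriers (Polyak, 1992), Bregman proximal steps (Eckstein, 1993), iterative refinement (Wilkinson, 1963), and lazy coordinate updates in interior point methods (Karmarkar, 1984; Cohen et al., 2019). Regularization at many scales appears in Allen-Zhu (2018) and Chen & Luo (2024), where the cost of a query does not depend on the queried point.

## 3 Preliminaries

**Partially Observable Markov Games.** An episode has $H$ steps. At step $h$, a hidden state determines infosets $x_h\in\mathcal X$ and $y_h\in\mathcal Y$. The players choose $a_h\in\mathcal A$ and $b_h\in\mathcal B$, receive $r_h\in[0,1]$ and $-r_h$, and the state moves at random. The four sets have sizes $X,Y,A,B$.

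We assume tree structure and perfect recall, so each infoset determines its owner's earlier infosets and actions. Put $d=XA+YB$. Every infoset-action pair before step $H$ has a successor. Hence $H\le1+\log_2d$, apart from the trivial case $A=B=1$, which we exclude.

**Sequence-form Representations.** A profile is a vector $u=(\mu,\nu)\in\Pi\subset\mathbb R^d$, indexed by the infoset-action pairs $i$ of both players (von Stengel, 1996). Write $\Pi=\mathcal U\cap\mathbb R_+^d$, where $\mathcal U$ is an affine space with direction space $\mathcal V$. Both spaces are products of one block per player.

Under $u$, pair $i$ is visited with probability $u_ip_i^u$, where $p^u_i\in[0,1]$ is the contribution of chance and the opponent. For $u,u'\in\Pi$ we have $\langle u',p^u\rangle=2H$.

**Learning Objective.** The value is $\mu^\top\boldsymbol G\nu$ with $\boldsymbol G\ge0$. Define the skew-symmetric map $Fu=(-\boldsymbol G\nu,\boldsymbol G^\top\mu)$. Then

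$$\mathrm{NEGap}(u)=\max_{u'\in\Pi}\langle Fu,u-u'\rangle\in[0,H].$$

This convex function is the sum of a nonnegative function of $\mu$ and a nonnegative function of $\nu$. We evaluate it at the profile actually used in episode $k$, and take the expectation afterwards.

**Information Available to the Players.** Each player observes her own infosets, actions and rewards. She knows her own tree, the numbers $X,Y,A,B,H$, and a number $W\ge1$ such that

$$p^u\le Wp^{\rm unif}\qquad\text{for all }u\in\Pi,\tag{1}$$

where unif is the profile with uniform action probabilities. The choice $W=\max\{A,B\}^{H-1}\le\max\{X,Y\}$ is always valid. The choice $W=1$ is valid when $H=1$, and whenever $p^u$ does not depend on $u$.

**Additional Notations.** Products, quotients and inequalities between vectors are coordinatewise. The letter $C$ and the notation $\mathcal O$ hide absolute constants.

## 4 Algorithm

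Play is divided into epochs of size $n=n_0,2n_0,4n_0,\dots$, where $n_0$ is a large absolute power of two. An epoch uses

$$L=\lceil\log^2n\rceil,\quad M=\big\lceil e^{\sqrt{\log n\log\log n}}\big\rceil,\quad\varepsilon=M^{C_1}\sqrt{Wd/n},$$

$$T=ML,\quad K=M^3,\quad\gamma=M^{-4},\quad R=M^{-5},\quad\theta=M^{-6},\quad\rho=M^{-18},\quad g_j=M^{25-j}.$$

Here $C_1$ is a large absolute constant. If $\varepsilon\ge1/M$, the epoch is *idle*. Otherwise $d\le n$, and we let $J$ be the largest integer with $dg_J\ge\varepsilon$. Then

$$J\le25+\log n/\log M,\qquad L^{2J}=M^{\mathcal O(1)}.\tag{2}$$

We choose $n_0$ so that $M$ exceeds the fixed polynomials in $\log n$ that occur below, and $n$ exceeds the fixed powers of $M$ other than $M^{C_1}$.

### 4.1 From a Learned Virtual Transition to a Barrier Problem

Let $c^\circ$ be the average of unif and the maximizer of $\sum_i\log u_i$ on $\Pi$. The players use $c^\circ$ for $8dL$ episodes. With $\widehat q_i$ the empirical visit frequency of $i$, they set

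$$\bar p_i=(2\widehat q_i+1/d)/c_i^\circ.\tag{3}$$

This unnormalized vector is our virtual transition.

The regularizer must be stronger where visits are more frequent. We arrange this by giving each pair several copies $\iota=(i,m)$, with $0\le m\le m^*=1+\lceil\log_2d\rceil$. Put $o_0=0$ and $o_m=2^{1-m}$ for $m\ge1$. Define

$$\hat u_{i,m}=u_i+o_m,\qquad\lambda_{i,m}=1+d\bar p_io_m,\qquad(Sf)_i=\sum_mf_{i,m}.$$

On copies we use $\langle v,v'\rangle_\lambda=\sum_\iota\lambda_\iota v_\iota v'_\iota$ and its norm $\|\cdot\|$. The unknown game is represented by the affine space

$$\Gamma=\{(u,f):u\in\mathcal U,\ Sf-Fu\in\mathcal V^\perp\}.$$

At *level* $j$, put $w=g_j\lambda$. Given shifts $\alpha,\beta\ge0$, the barrier problem asks for $(u,f)\in\Gamma$ whose *position* $z=\hat u+\alpha$ and *slack* $s=f+\beta$ are positive and satisfy $zs=w$.

We replace these hyperbolas by tangent lines. A *frame* is a positive vector $\zeta$, and we write $\sigma=w/\zeta$. The *defect* of $(u,f)$ in this frame is

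$$e=z/\zeta+s/\sigma-2.$$

We also use the continuous decreasing curve and the convex function

$$s_\zeta(z)=\frac wz\Big(1-\min\{(z/\zeta-1)^2,R^2\}\Big),\qquad\Psi_\zeta(u)=\langle\beta,\hat u\rangle-\sum_\iota\int_1^{\hat u_\iota+\alpha_\iota}s_{\zeta,\iota}(z)\,dz.$$

The curve equals the tangent line $\sigma(2-z/\zeta)$ wherever $|z/\zeta-1|\le R$.

### 4.2 Solving the Barrier Problem across Scales

A *run* first computes $\bar p$. In *stages* $l=0,\dots,J$ it then computes

$$c^{(l)}=\mathrm{Solve}_l(0,0,\hat c^\circ,\hat c^\circ),$$

and it returns $c^{(J)}$.

**Measurements.** A point $u$ inside the solver may have negative entries, so we mix it with earlier outputs before playing it. At level $j$ of stage $l\ge1$, let $\bar c$ be the average of $c^{(j')}$ over $\max\{j-1,0\}\le j'<l$. Put

$$\pi=\bar c+(u-\bar c)/K,\qquad N_j=\Big\lceil M^{50}\Big(\frac W{dg_j^2}+\frac1{g_j}\Big)\Big\rceil.\tag{4}$$

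To *measure* $u$, play three batches of $N_j$ episodes. In the first, both players use $\pi$. In each of the other two, one player uses $\pi$ and the other uses $\bar c$.

In her two batches with $\pi$, a player averages the estimates $\mp r_h\mathbb I\{i\text{ visited}\}/\pi_i$, with the minus sign for the max-player. This gives unbiased estimates of her blocks of $F\pi$ and $F\bar c$. The identity $Fu=KF\pi-(K-1)F\bar c$ then gives an estimate $\widetilde F$ of $Fu$.

**Algorithm 1: $\mathrm{Solve}_j(\alpha,\beta,z^{\rm in},\zeta^{\rm in})$**

1. If $j=0$, return the minimizer of $\Psi_{\zeta^{\rm in}}$ over $\{u\in\mathcal U:\hat u+\alpha>0\}$.
2. Set the state $z=z^{\rm in}$, the anchor $z^{\rm an}=z^{\rm in}$, the frame $\zeta=\zeta^{\rm in}$, and $\chi=0$.
3. For rounds $q=1,\dots,L$:
   - If $q=L$, save the current $u$ as $u^1$ and measure it. Let $\omega$ be the minimum-norm defect of $(u^1,\tilde f)$ in frame $\zeta$, over all $\tilde f$ with $S\tilde f-\widetilde F\in\mathcal V^\perp$. Set $\chi=\frac{1-\gamma}{\gamma(M-1)}\omega$.
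   - Repeat the following step $T$ times.
     1. Set $\sigma=w/\zeta$ and $s=\sigma(2-z/\zeta)$.
     2. Set $(D^z_\iota,D^s_\iota)=(M,1)$ if $\zeta_\iota\le\hat c^{(j-1)}_\iota/M$, and $(1,M)$ otherwise.
     3. Set $\alpha'=\alpha+(D^z-1)(z+\zeta\chi)$ and $\beta'=\beta+(D^s-1)(s+\sigma\chi)$.
     4. Call $u=\mathrm{Solve}_{j-1}(\alpha',\beta',D^zz,D^z\zeta)$, then set $z=(\hat u+\alpha')/D^z$.
     5. *Refresh* each $\iota$ with $|\log(z_\iota/z^{\rm an}_\iota)|>q\theta/L$. That is, set $z_\iota^{\rm an}=z_\iota$. Then set $\zeta_\iota=\zeta_\iota^{\rm in}$ if $|\log(z_\iota/z_\iota^{\rm in})|\le4\theta$, and $\zeta_\iota=z_\iota$ otherwise.
4. With $u^2$ the current $u$, return $(1-\gamma)u^1+\gamma u^2$.

**Computation.** Every operation splits into the two players' blocks, and the order and lengths of the batches do not depend on the data. Each player can therefore execute her block alone. If one of her operations is undefined or prescribes an invalid policy, she plays uniformly for the rest of the run and returns the uniform policy. We assume exact arithmetic and count episodes.

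### 4.3 From Cumulative Gap to the Last Iterate

A run contains a few episodes with large gap. We place it at a random time, in the spirit of Fiegel et al. (2025). Both players see the rewards, so they can extract this time from their feedback by the method of von Neumann (1951).

**Algorithm 2: an epoch of $3n$ episodes**

The players keep an *incumbent* profile, initially unif. In an idle epoch they only play it. Otherwise:

1. Play $\tilde u=(1-\varepsilon)\,\text{incumbent}+\varepsilon c^\circ$ for $n$ episodes, grouped into pairs. Each pair with unequal total rewards gives one bit, recording which total was larger.
2. If there are fewer than $\log_2n$ bits, play the incumbent for $2n$ episodes. Then replace it by $\tilde u$.
3. Otherwise read an offset in $\{0,\dots,n-1\}$ from the first $\log_2n$ bits. In the next $2n$ episodes, start a run at that offset and play the incumbent before and after it. Then replace the incumbent by the run's output.

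## 5 Analysis

### 5.1 Upper Bound of Last-iterate Convergence

**Theorem 5.1.** *Consider a game as in Section 3, with $W$ satisfying (1). If both players run Algorithm 2, then for every $k\ge3$,*

$$\mathbb E\big[\mathrm{NEGap}(\mu^k,\nu^k)\big]\le e^{C\sqrt{\log k\log\log k}}\sqrt{\frac{W(XA+YB)}k}.$$

**Remark 5.2.** For fixed $A,B,H$, expected gap $\epsilon$ is reached after $((X+Y)/\epsilon^2)^{1+o(1)}$ episodes. The expected bound of Anonymous (n.d.) requires order $(X+Y)^{12}/\epsilon^6$. For matrix games, Theorem 5.1 gives $k^{o(1)}\sqrt{(A+B)/k}$ with hidden opponent actions. The constants are large, and we do not propose the algorithm as a practical solver.

**Proof Sketch of Theorem 5.1.** The complete proof is in Appendices A–C. Ignore factors $n^{o(1)}$ and put $\varepsilon_j=dg_j$.

Every point measured at level $j$ is played with gap at most $\varepsilon_j$ (Lemma A.2). When $\varepsilon_j\le1$, a measurement uses $Wd/\varepsilon_j^2$ episodes, and level $j$ is called $\varepsilon_j/\varepsilon$ times. Each level therefore contributes

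$$\frac{\varepsilon_j}\varepsilon\cdot\frac{Wd}{\varepsilon_j^2}\cdot\varepsilon_j=\frac{Wd}\varepsilon$$

to the cumulative gap. Spreading this over $Wd/\varepsilon^2$ episodes gives $\varepsilon$ per episode.

The main task is to show that so few calls suffice. While the frame is fixed, the solver responds linearly to noise, and this response is small in every coordinate. A refreshed coordinate creates an error of order $\theta^2$, whereas a further refresh requires movement of order $\theta$. Refreshes therefore die out geometrically (Lemma B.3). The remaining problem is linear, and one measurement and one correction restore the required accuracy.

### 5.2 Lower Bound of Last-iterate Convergence

**Theorem 5.3.** *Let $A,B\ge2$ and $H,X_1,Y_1\ge1$. Consider games whose infosets record only a private initial signal, taking $X_1$ or $Y_1$ values, and the player's own actions. For every algorithm and every $k\ge XA+YB$, some such game has*

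$$\mathbb E\big[\mathrm{NEGap}(\mu^k,\nu^k)\big]\ge\tfrac1{48}\sqrt{(XA+YB)/k}.$$

**Remark 5.4.** This order is known (Bai et al., 2022; Anonymous, n.d.), and Appendix D gives the standard argument for completeness. The games have $W=1$, and the bound also applies to centralized algorithms. So for fixed $A,B,H$, and for games with $W=1$, requiring uncoupled last iterates costs at most $k^{o(1)}$ in the minimax expected gap.

## 6 Conclusion

Uncoupled players who know the size parameters and $W$ can attain expected last-iterate gap $k^{o(1)}\sqrt{W(XA+YB)/k}$ from bandit feedback. The dependence on infosets and episodes is optimal up to the subpolynomial factor. We leave open whether $W$, which can be exponential in $H$, is necessary, and whether $k^{o(1)}$ can be made polylogarithmic.

## A Virtual Transition and Measurements

**Lemma A.1.** *With probability at least $1-2de^{-L}$, every $u\in\Pi$ satisfies $p^u\le2W\bar p$ and $\langle u,\bar p\rangle\le12H$.*

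*Proof.* First-order optimality of the maximizer of $\sum_i\log u_i$ gives $\sum_iu_i/c_i^\circ\le2d$ on $\Pi$. In particular $c_i^\circ\ge1/(2d)$.

Put $q_i=c_i^\circ p_i^{c^\circ}$. By Chernoff and Bernstein bounds, with the stated probability, $q_i\le2\widehat q_i+1/d$ and $\widehat q_i\le2q_i+1/(4d)$ for all $i$. Hence

$$p_i^{c^\circ}\le\bar p_i\le4p_i^{c^\circ}+2/(dc_i^\circ).$$

The first claim follows from $p^{c^\circ}\ge p^{\rm unif}/2$ and (1). The second follows from $\langle u,\bar p\rangle\le8H+4$. ∎

We condition on this event. It implies $\sum_\iota\lambda_\iota\le n^{\mathcal O(1)}$.

Call $(u,f)\in\Gamma$ *regular*, at a given level and shifts, if $z>0$ and $w/2\le zs\le2w$. Until Appendix C we fix a stage $l$. We assume that each earlier output $c^{(j)}$ has a vector $f^{(j)}$ making it regular at level $j$ with zero shifts.

Inputs at level $j$ are *admissible* if

$$0\le\alpha\le2\sum_{j'=j}^{l-1}\hat c^{(j')},\qquad0\le\beta\le4M\sum_{j'=j}^{l-1}f^{(j')},\qquad|\log(z^{\rm in}/\zeta^{\rm in})|\le5(l-j)\theta.\tag{5}$$

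The inputs that start a stage are admissible. In stage $0$ we set $\pi=\bar c=u$.

**Lemma A.2.** *Let the shifts be admissible at level $j$, and let $u\in\mathcal U$ have $z>0$.*

1. *We have $\pi\in\Pi$, $\pi>0$, $|u|\le K\pi$, and $z_{i,m}\le K(\pi_i+o_m)$.*
2. *If $(u,f)$ is regular, then $\mathrm{NEGap}(\pi)+\mathrm{NEGap}(\bar c)\le M^3dg_j$ and $n^{-5}\le z\le n$. If also $\alpha=\beta=0$, then $\mathrm{NEGap}(u)\le Mdg_j$.*

*Proof.* Let $\bar f$ be the average of the $f^{(j')}$ corresponding to $\bar c$, with $\bar f=f$ in stage $0$. By (5), $\alpha_{i,m}\le2M(\bar c_i+o_m)$ and $\beta\le4M^2\bar f$. Thus $u\ge-2M\bar c$. Since $K\pi=u+(K-1)\bar c$, we get $\pi\ge\bar c/2$ and all of part 1.

Define $\mathcal C(u,f)=\langle u,Sf\rangle$. Skew-symmetry gives $\langle u-u',S(f-f')\rangle=0$ for two points of $\Gamma$, so $\mathcal C$ is affine on $\Gamma$. If $u\in\Pi$ and $f\ge0$, then

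$$\mathrm{NEGap}(u)=\max_{u'\in\Pi}\langle Sf,u-u'\rangle\le\mathcal C(u,f).$$

For a regular point and $u_i>0$,

$$u_is_{i,m}\le2g_j\lambda_{i,m}\frac{u_i}{u_i+o_m}\le2g_j(1+d\bar p_iu_i).$$

With zero shifts, summing and applying Lemma A.1 gives $\mathcal C\le Mdg_j$. This proves the last claim, and shows $\mathcal C(\bar c,\bar f)\le M^2dg_j$. With general shifts,

$$\mathcal C(u,f)\le\langle u^+,Ss\rangle+\langle u^-,S\beta\rangle\le MKdg_j+8M^3\mathcal C(\bar c,\bar f).$$

Put $f^\pi=\bar f+(f-\bar f)/K$. Then $(\pi,f^\pi)\in\Gamma$ and $Kf^\pi\ge s>0$. Since $\mathcal C$ is affine, $\mathcal C(\pi,f^\pi)\le10M^2dg_j$, which proves the gap bound.

Finally,

$$\langle c^\circ,Sf^\pi\rangle=\mathcal C(\pi,f^\pi)+\langle c^\circ-\pi,F\pi\rangle\le10M^2dg_0+H.$$

As $c^\circ\ge1/(2d)$, this gives $s\le n^3$. Also $w\ge g_J\ge1/n$, so $z\ge n^{-5}$. Part 1 gives $z\le2K\le n$. ∎

The NE gap is a sum of one nonnegative term per player. Hence all three profiles used to measure a regular point have gap at most $M^3dg_j$.

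**Lemma A.3.** *Suppose $u$ is measured at level $j$ with admissible shifts, and $0<\zeta\le2z$. There is a random vector $\eta$ with $S(\sigma\eta)=\widetilde F-Fu$ and the following property. For every $v$ determined before the measurement, $|\langle v,\eta\rangle_\lambda|\le\rho\|v\|/2$ with probability at least $1-8e^{-L}$.*

*Proof.* Assign the error at $i$ to a single copy $\iota(i)=(i,m)$. If $\pi_i<1/d$, take $m=0$. Otherwise take $m$ with $\pi_i\le o_m\le2\pi_i$. By Lemmas A.1 and A.2, for every $u'\in\Pi$,

$$\zeta_{\iota(i)}\le6K\pi_i,\qquad\pi_ip_i^{u'}\le2W\lambda_{\iota(i)}/d.$$

For $\|v\|=1$,

$$\langle v,\eta\rangle_\lambda=g_j^{-1}\sum_iv_{\iota(i)}\zeta_{\iota(i)}(\widetilde F-Fu)_i.$$

This is a sum of four centered empirical means, two per player. An episode visits $H$ pairs of each player. Each sample is therefore bounded by $6K^2H/g_j$, and by Cauchy–Schwarz its second moment is at most $72K^4HW/(dg_j^2)$.

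By Bernstein's inequality, except with probability $2e^{-L}$, each mean deviates by at most

$$CK^2\left(\sqrt{\frac{HWL}{dg_j^2N_j}}+\frac{HL}{g_jN_j}\right)\le CHL\,M^{-19}\le\rho/8.\qquad∎$$

## B Proof of Correctness of the Recursive Solver

**Proposition B.1.** *Let $u$ be the output of a level-$j$ call with admissible inputs, and put $z=\hat u+\alpha$. There are random $f$ and $\zeta'$, with $e$ the defect of $(u,f)$ in frame $\zeta'$, such that the following holds. For every $v$ determined before the call, with conditional probability at least $1-n^{Cj}e^{-L}$:*

1. *every point measured during the call is regular at its level, with admissible shifts;*
2. *$|z/\zeta'-1|\le R$, and $\zeta'_\iota=\zeta^{\rm in}_\iota$ wherever $|\log(z_\iota/z_\iota^{\rm in})|\le2\theta$;*
3. *$(u,f)\in\Gamma$ and $|\langle v,e\rangle_\lambda|\le\rho\|v\|$.*

We express a bound like part 3 by calling $e$ *$\rho$-negligible*. Since $\lambda\ge1$, testing against coordinate vectors gives $\|e\|_\infty\le\rho$. Together with part 2, this makes the output regular.

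Negligibility constants add under sums. They are multiplied by the operator norm under a linear map, provided that the map is determined before the vector is generated.

We use induction on $j$. The argument tests each child defect and the measurement error against only $n^{\mathcal O(1)}$ vectors, including all coordinate vectors. Each test vector is determined before the corresponding call or measurement. We work on the event that all these tests succeed. A union bound over the first failure then gives the stated probability.

### B.1 The Base Level and a Static Solution

The function $\Psi_\zeta$ is strictly convex and differentiable on its bounded domain, which contains $c^\circ$. It diverges at the boundary. So $\langle h,u\rangle+\Psi_\zeta(u)$ has a unique minimizer $u(h)$, continuous in $h$, and

$$S\big(s_\zeta(z)-\beta\big)-h\in\mathcal V^\perp.\tag{6}$$

Brouwer's theorem applied to $u\mapsto u(Fu)$ gives a point of $\Gamma$ with $s=s_\zeta(z)$. We call it a *static solution* for $\zeta$. It is regular.

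At level $0$ the algorithm returns $u(0)$. Put $\zeta'=\zeta^{\rm in}$ where $|z/\zeta^{\rm in}-1|\le R$, and $\zeta'=z/(1+R)$ elsewhere. Then $(z,s_{\zeta^{\rm in}}(z))$ lies on the tangent line of $\zeta'$. Part 2 holds because $5(J+1)\theta\le R/4$.

Obtain $f$ by adding $Fu$ to the copies $m=0$ of $s_{\zeta^{\rm in}}(z)-\beta$. By (6), $(u,f)\in\Gamma$. The defect is supported on these copies, where $\lambda=1$. Lemma A.2 gives

$$\|e\|\le g_0^{-1}\sum_i\zeta'_{i,0}|(Fu)_i|\le4HK^2/g_0\le\rho.$$

This proves the proposition for $j=0$. From now on $j\ge1$.

### B.2 One-step Analysis

The refresh rule keeps $|\log(z/\zeta)|\le5(l-j+1)\theta\le R/4$. Suppose $|\chi|\le\theta^2$. Where $D^z=M$, the shift $\alpha$ increases by at most $2M\zeta\le2\hat c^{(j-1)}$. Where $D^s=M$, the shift $\beta$ increases by at most

$$2M\sigma\le2Mg_{j-1}\lambda/\hat c^{(j-1)}\le4Mf^{(j-1)}.$$

Both increments are nonnegative, so the child's inputs are admissible.

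Let $(u_t,f_t)$, $D^z\zeta'_t$ and $e_t$ be the child's point, frame and defect in step $t$. Let $z_t$ be the new state, and let $\zeta,\sigma,s_{t-1}$ be the values at the start of the step. Then

$$\begin{aligned}\hat u_t+\alpha&=D^zz_t-(D^z-1)(z_{t-1}+\zeta\chi),\\ f_t+\beta&=D^s\frac w{\zeta'_t}\Big(2-\frac{z_t}{\zeta'_t}+e_t\Big)-(D^s-1)(s_{t-1}+\sigma\chi).\end{aligned}\tag{7}$$

If a coordinate is not refreshed, both $z_t$ and $z_{t-1}$ are within logarithmic distance $\theta$ of its anchor. Part 2 for the child then gives $\zeta'_t=\zeta$ there. Writing $z_t=\zeta(1+\xi_t)$, the two sides of (7) become $\zeta(1+P_t)$ and $\sigma(1+Q_t)$, with

$$\begin{aligned}P_t&=D^z\xi_t-(D^z-1)(\xi_{t-1}+\chi),\\Q_t&=-D^s\xi_t+(D^s-1)(\xi_{t-1}-\chi)+D^se_t.\end{aligned}\tag{8}$$

Let $\Gamma_0$ be the space of differences $(\hat u-\hat u',f-f')$ of points of $\Gamma$. Its dimension equals the number of copies. The two components of each of its elements are orthogonal in the standard inner product.

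**Lemma B.2.** *Fix a frame. Given $\xi_{t-1},e_t,\chi$, exactly one $\xi_t$ makes $(\zeta P_t,\sigma Q_t)\in\Gamma_0$. It has the form*

$$\xi_t=\mathsf K\xi_{t-1}+\mathsf Ae_t+\mathsf B\chi,$$

*where the operators depend only on the frame, and $\|\mathsf K\|\le1-1/M$, $\|\mathsf A\|\le1$, $\|\mathsf B\|\le2$.*

*Proof.* For $(\zeta P,\sigma Q)\in\Gamma_0$ we have $\langle P,Q\rangle_\lambda=0$. Since $D^zD^s=M$,

$$\|P/D^z+Q/D^s\|^2=\|P/D^z\|^2+\|Q/D^s\|^2.$$

The map from $\Gamma_0$ to $P/D^z+Q/D^s$ is thus injective, and bijective by dimension. In (8) this sum does not involve $\xi_t$. This gives existence, uniqueness and linearity.

If $\xi_{t-1}=0$, the sum is $e_t-(1-1/M)\chi$, and $\xi_t=P_t/D^z+(1-1/D^z)\chi$. Hence $\|\xi_t\|\le\|e_t\|+2\|\chi\|$.

If $e_t=\chi=0$, then

$$P_tQ_t=-\xi_t\big(M\xi_t-(M-1)\xi_{t-1}\big).\tag{9}$$

Orthogonality gives $M\|\xi_t\|^2=(M-1)\langle\xi_t,\xi_{t-1}\rangle_\lambda$, which bounds $\mathsf K$. ∎

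### B.3 Contraction of the Refreshed Weight

Let $\mathcal E_q$ be the set of coordinates refreshed in round $q$, and write $\lambda(\mathcal E)=\sum_{\iota\in\mathcal E}\lambda_\iota$.

**Lemma B.3.** *Let $3\le q\le L$. Suppose $\chi$ is $\theta^2$-negligible for test vectors determined at the start of round $q-1$. Then $\lambda(\mathcal E_q)\le(\lambda(\mathcal E_{q-1})+1)/3$.*

*Proof.* Number the steps of rounds $q-1$ and $q$ by $t=1,\dots,2T$. Let $\zeta^0$ be the frame at $t=0$, and let $(z^\star,s^\star)$ be the position and slack of a static solution for it.

Let $\mathcal F$ consist of the coordinates that are refreshed in neither round but satisfy $|z^\star/\zeta^0-1|>R$. Put $\mathcal R=\mathcal E_{q-1}\cup\mathcal E_q\cup\mathcal F$.

**Step 1: the linear response to noise.** Put $\zeta^\star=\zeta^0$ where $|z^\star/\zeta^0-1|\le R$, and $\zeta^\star=z^\star$ elsewhere. Apply Lemma B.2 in this frame, starting from $\xi^\star_0=0$ and using the actual $e_t$ and $\chi$ of each step. This defines $\xi_t^\star,P_t^\star,Q_t^\star$.

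The operators are determined at $t=0$, so negligibility gives $\|\xi^\star_t\|_\infty\le6T\theta^2$. Therefore

$$\|P_t^\star\|_\infty,\ \|Q_t^\star\|_\infty\le\kappa:=M^3\theta^2=MR^2.$$

Define

$$Z_t=\hat u_t+\alpha-z^\star-\zeta^\star P_t^\star,\qquad Z'_t=f_t+\beta-s^\star-(w/\zeta^\star)Q_t^\star.$$

Then $(Z_t,Z'_t)\in\Gamma_0$, so

$$\sum_\iota Z_{t,\iota}Z'_{t,\iota}=0.\tag{10}$$

We bound each summand, dropping the index $\iota$.

**Step 2: coordinates outside $\mathcal R$.** Here the actual frame is always $\zeta^\star$, and the static solution lies on its tangent line. Put $\delta_t=(z_t-z^\star)/\zeta^\star-\xi_t^\star$. The terms with $e_t$ and $\chi$ cancel, and (9) gives

$$Z_tZ_t'\le-w\Big[\delta_t^2+\frac{M-1}2(\delta_t^2-\delta_{t-1}^2)\Big].\tag{11}$$

**Step 3: coordinates in $\mathcal R$.** Put $\ell_t=\log(z_t/z^\star)$, and abbreviate $\ell=\ell_t$, $\ell'=\ell_{t-1}$. Let

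$$\phi(x)=e^x-1-x,\qquad\psi(x)=\phi(x)+\phi(-x)\ge x^2.$$

With $\tau=\log(\hat c^{(j-1)}/(Mz^\star))$, define a potential by

$$V(0)=0,\qquad V'(x)=\begin{cases}e^x-1,&x\le\tau,\\1-e^{-x},&x>\tau.\end{cases}$$

Then $0\le V\le\psi$, and the two expressions for $V'$ differ by $\psi$. We claim that

$$\frac{Z_tZ'_t}{z^\star s^\star}\le-(M-1)\big[V(\ell)-V(\ell')\big]-\tfrac34\psi(\ell)+\tfrac14\psi(\ell')+CM^2\kappa^2.\tag{12}$$

Suppose first that $(D^z,D^s)=(1,M)$. A point on a tangent line, within relative distance $R$ of its frame, has $zs=w(1+\mathcal O(R^2))$. Also $|e_t|,|\chi|\le R^2$. So (7) gives

$$\begin{aligned}Z_t/z^\star&=e^\ell-1+\mathcal O(\kappa)(1+e^\ell),\\Z'_t/s^\star&=e^{-\ell}-1+(M-1)(e^{-\ell}-e^{-\ell'})+\mathcal O(\kappa)(1+e^{-\ell}+e^{-\ell'}).\end{aligned}$$

The product of the main terms is exactly

$$-\psi(\ell)-(M-1)\big[\phi(-\ell)-\phi(-\ell')+\phi(\ell-\ell')\big].$$

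Put $\Sigma=\psi(\ell)+\psi(\ell')+\phi(\ell-\ell')$. The other terms are bounded in two cases.

- If $|\ell|,|\ell'|\le1$, they total at most $CM\kappa\sqrt\Sigma+C\kappa^2\le\Sigma/8+CM^2\kappa^2$.
- Otherwise $\Sigma\ge1$, and each of $e^{\pm\ell}$, $e^{-\ell'}$, $e^{\ell-\ell'}$ is at most $4\Sigma$. Here we use $e^x\le2\phi(x)+2$. The terms then total at most $CM\kappa\Sigma\le\Sigma/8$.

It remains to replace $\phi(-\,\cdot)$ by $V$. The choice $D^s=M$ implies $\ell'\ge\tau-R$. Therefore

$$V(\ell)-V(\ell')-\big[\phi(-\ell)-\phi(-\ell')\big]=\int_{\ell'}^\ell\psi(x)\mathbb I\{x\le\tau\}\,dx\le R\Sigma.$$

Indeed, the integral is nonpositive if $\ell\le\ell'$. Otherwise its support has length at most $R$, and $\psi$ is convex. Since $MR\le1/8$, we obtain (12).

If $(D^z,D^s)=(M,1)$, exchange $Z_t/z^\star$ with $Z_t'/s^\star$ and negate $\ell,\ell'$ in the product estimate. Now $\ell'\le\tau+R$, so

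$$V(\ell)-V(\ell')-\big[\phi(\ell)-\phi(\ell')\big]=\int_\ell^{\ell'}\psi(x)\mathbb I\{x>\tau\}\,dx\le R\big(\psi(\ell)+\psi(\ell')\big).$$

This proves (12) in the second case.

**Step 4: summation.** Put $\lambda^\star=z^\star s^\star/g_j\in[\lambda/2,\lambda]$, and define

$$\mathcal D_t=\sum_{\iota\notin\mathcal R}\lambda\delta_t^2+\sum_{\iota\in\mathcal R}\lambda^\star\psi(\ell_t),$$

$$\Phi_t=(M-1)\Big[\sum_{\iota\notin\mathcal R}\frac{\lambda\delta_t^2}2+\sum_{\iota\in\mathcal R}\lambda^\star V(\ell_t)\Big]+\frac{\mathcal D_t}4.$$

Equations (10)–(12) give

$$\Phi_t-\Phi_{t-1}+\mathcal D_t/2\le CM^2\kappa^2\lambda(\mathcal R),\qquad\mathcal D_t/4\le\Phi_t\le M\mathcal D_t.$$

Lemma A.2, applied to the static solution and to the child output that produced $z_0$, gives $\Phi_0\le n^{\mathcal O(1)}$. Also $(1+1/(2M))^{-T}\le e^{-L/4}$. Hence

$$\mathcal D_t\le CM^9\theta^4\big(\lambda(\mathcal R)+1\big)\qquad(T\le t\le2T).$$

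The refresh threshold grows by $\theta/L$ between rounds. So each coordinate of $\mathcal E_q$ has $|\ell_t-\ell_T|\ge\theta/L$ at its first refresh in round $q$. Each coordinate of $\mathcal F$ has $|\ell_T|\ge R/2$. Consequently,

$$\lambda(\mathcal E_q)+\lambda(\mathcal F)\le\frac{CL^2}{\theta^2}\sum_{t=T}^{2T}\mathcal D_t\le\frac{CL^3}{M^2}\big(\lambda(\mathcal R)+1\big)\le\frac{\lambda(\mathcal R)+1}4.$$

Substituting $\lambda(\mathcal R)\le\lambda(\mathcal E_{q-1})+\lambda(\mathcal E_q)+\lambda(\mathcal F)$ proves the lemma. ∎

### B.4 Proof of Proposition B.1

Before round $L$ we have $\chi=0$. Iterating Lemma B.3 gives

$$\lambda(\mathcal E_{L-1})\le3^{3-L}n^{\mathcal O(1)}+\tfrac12<1.$$

Every weight is at least one, so round $L-1$ has no refresh.

**A round without refresh.** Number its steps $1,\dots,T$. Equation (8) holds in all coordinates, with the frame determined at the start of the round. Put $\Delta_t=\xi_t-\xi_{t-1}$. Subtracting consecutive steps and applying Lemma B.2 gives

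$$\Delta_t=\mathsf K\Delta_{t-1}+\mathsf A(e_t-e_{t-1})\qquad(t\ge2).$$

Since $\|\mathsf K^{T-1}\Delta_1\|\le e^{-L/2}n^{\mathcal O(1)}\le\rho$, the vector $\Delta_T$ is $2T\rho$-negligible. The last point of the round has level-$j$ defect

$$P_T+Q_T=\big[(D^z-D^s)\Delta_T+D^se_T\big]-(M-1)\chi,\tag{13}$$

and the bracket is $M^3\rho/4$-negligible.

If $|\chi|\le\theta^2$, then also $|P_T-\xi_T|\le M(|\Delta_T|+|\chi|)\le\theta/4$. The position of the last point is then within logarithmic distance $2\theta$ of the anchor.

**The measurement.** Apply this to round $L-1$. The point $u^1$ has an $M^3\rho/4$-negligible defect $e^1$, is regular, and satisfies the assumptions of Lemma A.3.

The defects over which the algorithm minimizes form an affine space containing $e^1+\eta$. Hence $\omega=\mathsf P(e^1+\eta)$, where $\mathsf P$ is an orthogonal projection depending only on the frame. This frame was determined at the start of round $L-1$. So $\omega$ is $M^3\rho/2$-negligible, and $\chi$ is negligible with constant $M^6\rho=\theta^2$.

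The child inputs in round $L$ are therefore admissible, which completes part 1. Lemma B.3 gives $\lambda(\mathcal E_L)\le1/3$, so round $L$ has no refresh either. Let $\zeta'$ be the common frame of the last two rounds.

**The output.** By the definition of $\eta$, some point $(u^1,f^1)\in\Gamma$ has defect $\omega-\eta$. By (13), $u^2$ has defect $e^2-(M-1)\chi$, with $e^2$ being $M^3\rho/4$-negligible. Defects are affine, so the output has defect

$$(1-\gamma)(\omega-\eta)+\gamma\big(e^2-(M-1)\chi\big)=-(1-\gamma)\eta+\gamma e^2.$$

This is $\rho$-negligible, which proves part 3.

The output's position lies between those of $u^1$ and $u^2$, and so is within logarithmic distance $2\theta$ of the anchor. This gives $|z/\zeta'-1|\le R$. If the position is also within $2\theta$ of $z^{\rm in}$, the anchor is within $4\theta$ of $z^{\rm in}$, and the refresh rule gives $\zeta'=\zeta^{\rm in}$. This proves part 2. ∎

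## C Proof of Theorem 5.1

**One run.** Apply Lemma A.1, and then Proposition B.1 to the stages in order. Each output is regular, which supplies the assumption for the next stage. By (2), the total failure probability is at most $n^{\mathcal O(J)}e^{-L}\le1/n$. On success, Lemma A.2 gives

$$\mathrm{NEGap}(c^{(J)})\le Mdg_J\le M^2\varepsilon.$$

Each call makes $ML^2$ child calls, so a run has at most $2L^{2J}g_j/g_J$ calls at level $j$. Use (2) to choose $C_1$ with $M^{2C_1}\ge M^{55}L^{2J}$, and large enough that the first epoch is idle. Since $g_J\ge\varepsilon/d$, the length of a run is at most

$$8dL+\sum_{j=1}^J6L^{2J}\frac{g_j}{g_J}N_j\le M^{55}L^{2J}\frac{Wd}{\varepsilon^2}\le n.$$

On success, each episode at level $j$ has gap at most $\min\{H,M^3dg_j\}$. We use $M^3dg_j$ for the first term of $N_j$ and $H$ for the second. The cumulative gap of the run is then at most

$$8dLH+12JL^{2J}M^{50}\frac{WM^3+H}{g_J}\le M^{55}L^{2J}\frac{Wd}\varepsilon\le n\varepsilon.\tag{14}$$

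**The new incumbent.** Condition on the history before a non-idle epoch. Let $\varkappa$ be the probability that two independent episodes under $\tilde u$ have different total rewards.

If $\varkappa\ge L/n$, a Chernoff bound shows that there are too few bits with probability at most $e^{-L/16}\le1/n$.

If $\varkappa<L/n$, some total reward $r_0$ has probability at least $1-\varkappa$. Every entry of $\tilde u$ is at least $\varepsilon/(2d)$. So under any unilateral deviation, the total differs from $r_0$ with probability at most $2d\varkappa/\varepsilon$. Hence

$$\mathrm{NEGap}(\tilde u)\le4HdL/(n\varepsilon)\le\varepsilon.$$

In both cases, the incumbent after the epoch has expected gap at most $M^2\varepsilon+2H/n\le2M^2\varepsilon$.

The same bound holds after an idle epoch. If $d\le n$, then $H\le M\le M^2\varepsilon$. If $d>n$, then $H\le1+\log_2d\le M\sqrt{d/n}$.

**A fixed episode.** Suppose episode $k$ lies in a non-idle epoch. During step 1 of Algorithm 2, its gap exceeds the incumbent's by at most $H\varepsilon$.

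Conditional on which pairs have unequal totals, the extracted bits are independent and fair. The offset is therefore uniform and independent of the run, which uses fresh episodes. Each episode of the run falls at time $k$ with probability at most $1/n$. By (14), the run adds at most $\varepsilon+H/n$ to the expected gap at time $k$.

Outside the first epoch we have $n\le k\le6n$, and the incumbent comes from the epoch of size $n/2$. Whether or not the current epoch is idle,

$$\mathbb E\big[\mathrm{NEGap}(\mu^k,\nu^k)\big]\le CM^{C_1+2}\sqrt{Wd/n}\le e^{C\sqrt{\log k\log\log k}}\sqrt{Wd/k}.$$

In the first epoch $k\le3n_0$, and the claim follows from $H\le2\sqrt d$ after increasing $C$. ∎

## D Proof of Lower Bound of Last-iterate Convergence

We follow the change-of-measure argument of Auer et al. (2002). By symmetry, assume $XA\ge YB$. Since $XA=X_1(A+\dots+A^H)$, we have $d/4\le X_1A^H\le k$. Put $\Delta=\frac16\sqrt{X_1A^H/k}$.

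Draw the max-player's signal uniformly. For each signal, independently choose one of her $A^H$ action sequences uniformly as the good sequence. The last reward is Bernoulli, with mean $1/2+\Delta$ after the good sequence and $1/2$ otherwise. All other rewards are zero, and the min-player has no effect.

Fix a signal and the good sequences of all other signals. Compare the game with the one in which this signal has no good sequence. The signal occurs at most $k/X_1$ times in expectation. Averaged over its good sequence, the KL divergence between the two histories is therefore at most

$$4\Delta^2k/(X_1A^H)=1/9.$$

By Pinsker's and Jensen's inequalities, $\mu^k$ plays the good sequence with average probability at most $A^{-H}+\sqrt{1/18}\le3/4$. The expected gap, averaged over games, is thus at least $\Delta/4\ge\frac1{48}\sqrt{d/k}$. Some game attains this bound. ∎
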